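# Classifying the Linear Convergence of ADMM for Convex Optimization through Polyhedral Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Zeng and Zhang (2020) proved that the alternating direction method of multipliers (ADMM) converges linearly when one objective function is a structured smooth loss and the other belongs to a list of regularizers, partly under rank conditions. We replace these sufficient conditions by necessary and sufficient ones. In each of their three rank regimes, and apart from some degenerate cases, we determine the pairs of closed convex functions for which ADMM converges linearly, uniformly on bounded sets, for all linear data. Without rank conditions, this happens exactly when both functions and both conjugates grow quadratically away from locally polyhedral contact sets. Smoothness, strong convexity, uniqueness and strict complementarity are not required. As consequences, we remove several rank assumptions of the earlier theorems, cover models in which both blocks are nonsmooth and nonpolyhedral, and construct sublinear runs showing that the remaining restrictions are needed.

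**Keywords:** Convex programming, alternating direction method of multipliers, linear convergence, metric subregularity, quadratic growth.

## 1. Introduction

Let $f:\mathbb R^{n_1}\to(-\infty,\infty]$ and $g:\mathbb R^{n_2}\to(-\infty,\infty]$ be proper, closed and convex. We study the problem

$$\min_{x,y}\ f(x)+g(y)-\langle c_1,x\rangle-\langle c_2,y\rangle\qquad\text{s.t.}\quad Ax+By=b,\tag{1}$$

where $A$ and $B$ have $m\ge1$ rows. Write

$$z=(x,y),\quad F(z)=f(x)+g(y),\quad K=[A\ \ B],\quad c=(c_1,c_2),\quad \omega=(z,\lambda),$$

and let $\mathcal L_\beta(z,\lambda)=F(z)-\langle c,z\rangle-\langle\lambda,Kz-b\rangle+\frac\beta2\|Kz-b\|^2$. As in Yuan et al. (2020), we use the proximal ADMM with the step size of Fortin and Glowinski.

**Algorithm 1 (PADMM-FG).** Given $\beta>0$, $G_1,G_2\succeq0$, $\gamma\in(0,\frac{1+\sqrt5}2)$ and $\omega^0$, iterate

$$\begin{aligned}
x^{k+1}&\in\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^k)+\tfrac12\|x-x^k\|_{G_1}^2,\\
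y^{k+1}&\in\arg\min_y\ \mathcal L_\beta(x^{k+1},y,\lambda^k)+\tfrac12\|y-y^k\|_{G_2}^2,\\
\lambda^{k+1}&=\lambda^k-\gamma\beta(Kz^{k+1}-b).
\end{aligned}\tag{2}$$

A *run* is any sequence satisfying (2). Put

$$M_1=G_1+\beta A^TA,\qquad M_2=G_2+\beta B^TB,\qquad M=\operatorname{diag}(M_1,M_2,I).$$

If $M\succ0$, every starting point has exactly one run. The original ADMM is the case $G_1=0$, $G_2=0$, $\gamma=1$.

### 1.1. State-of-the-art

The KKT mapping, its zero set and its residual are

$$T_{KKT}(\omega)=\big(\partial F(z)-c-K^T\lambda\big)\times\{Kz-b\},\quad \Omega^*=T_{KKT}^{-1}(0),\quad \operatorname{Res}(\omega)=\operatorname{dist}(0,T_{KKT}(\omega)).$$

We call $T_{KKT}$ *metrically subregular* at $\bar\omega\in\Omega^*$ if $\operatorname{dist}(\omega,\Omega^*)\le\kappa\operatorname{Res}(\omega)$ for some $\kappa$ and all $\omega$ near $\bar\omega$. This property yields linear convergence (Han et al., 2018), but it is hard to verify. The closest known results fall into four groups.

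**(S1)** Strong convexity and smoothness, with rank conditions, give explicit global rates (Deng and Yin, 2016; Davis and Yin, 2017).

**(S2)** If $f$ and $g$ are piecewise linear-quadratic (PLQ), subregularity holds for all data (Robinson, 1981; Han et al., 2018).

**(S3)** Yuan et al. (2020) take $f$ to be a structured smooth loss. They treat PLQ functions $g$ without rank conditions. For group norms and the indicator of a ball, they require $A$ to have full row rank and, for the general PADMM-FG, $B$ to have full column rank. Hong and Luo (2017) allow nonsmooth terms in every block, but need compact constraint sets and a sufficiently small dual step.

**(S4)** Kang et al. (2025) and Ding et al. (2026) prove linear convergence near strictly complementary solutions. Li and Li (2026) reduce KKT subregularity to a primal or a dual error bound when one function is smooth and a rank or strong convexity condition holds.

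These results do not tell us whether the list of admissible functions is complete.

### 1.2. Motivating Examples in Machine Learning

**Example 1.** Two parties each hold a logistic loss with a rank-deficient design, an $\ell_1$ penalty and polyhedral constraints. Their models are coupled by linear equations. Neither block is smooth, strongly convex or PLQ, and both the primal and the dual solution may be nonunique.

**Example 2.** For the $\ell_{1,q}$ regularizer, (S3) assumes $q\le2$ and two rank conditions. One would like to know which of these assumptions ADMM really needs.

Both examples lead to the same question: *for exactly which pairs $(f,g)$ does ADMM converge linearly, whatever the data $A,B,b,c$?*

### 1.3. Setting for Discussion

**Assumption 1.1.** The set $\Omega^*$ is nonempty.

For a proper closed convex function $\phi$, let

$$\Delta_\phi(z,w)=\phi(z)+\phi^*(w)-\langle z,w\rangle\ge0 .$$

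At a point $(\bar z,\bar w)\in\operatorname{gph}\partial\phi$, the *contact set* is $C=\partial\phi^*(\bar w)=\{z:\Delta_\phi(z,\bar w)=0\}$. A set is *polyhedral near* $\bar z$ if it agrees with a polyhedron on a neighborhood of $\bar z$.

**Definition 1.** The function $\phi$ has *polyhedral growth* at $(\bar z,\bar w)$ if $C$ is polyhedral near $\bar z$ and, for some $\alpha>0$,

$$\Delta_\phi(z,\bar w)\ge\alpha\operatorname{dist}^2(z,C)\quad\text{for all } z\text{ near }\bar z.\tag{3}$$

The class $\mathcal P$ consists of the functions with polyhedral growth at every point of $\operatorname{gph}\partial\phi$. The class $\mathcal S$ consists of the members of $\mathcal P$ whose contact sets are singletons.

Inequality (3) is equivalent to metric subregularity of $\partial\phi$ at $(\bar z,\bar w)$, that is, to calmness of $\partial\phi^*$ at $(\bar w,\bar z)$ (Aragón Artacho and Geoffroy, 2008, Theorem 3.3). The class $\mathcal S$ contains all strongly convex functions.

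**Definition 2.** For $(\bar z,\bar w)\in\operatorname{gph}\partial\phi$ and a vector $e$, let

$$\mu_e(t)=t^{-2}\min_z\big\{\Delta_\phi(z,\bar w)+\tfrac12\|z-\bar z-te\|^2\big\}.$$

The direction $e$ is

- *critical* if $\liminf_{t\downarrow0}\mu_e(t)=0$;
- *steady* if $\lim_{t\downarrow0}\mu_e(t)=0$;
- *tangent* if $e\in T_C(\bar z)=\operatorname{cl}\mathbb R_+(C-\bar z)$;
- *flat* if $e\in\mathbb R_+(C-\bar z)$.

Each property in this list implies the one above it. Criticality means that $\Delta_\phi(\bar z+t_je^j,\bar w)=o(t_j^2)$ for some $t_j\downarrow0$ and $e^j\to e$. This is the usual condition that the second subderivative vanishes at $e$.

For $F$ we have $\mu_{(e_1,e_2)}=\mu_{e_1}+\mu_{e_2}$. Thus the blocks of a critical direction are critical. Conversely, two critical blocks form a critical direction if one of them is steady.

**Definition 3.** Let $M\succ0$. PADMM-FG converges *uniformly linearly* on (1) if for every bounded set $U$ there are $\kappa>0$ and $\rho\in(0,1)$ with

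$$\operatorname{dist}(\omega^k,\Omega^*)\le\kappa\rho^k\operatorname{dist}(\omega^0,\Omega^*)\qquad(k\ge0,\ \omega^0\in U).$$

The pair $(f,g)$ is *universally linear* over a family $\mathcal K$ of matrices if this holds for all $K\in\mathcal K$ and all $b,c$ for which $\Omega^*\neq\emptyset$. The constants may depend on the data.

By Theorem 7 below, these properties do not depend on the choice of parameters with $M\succ0$. We consider the three rank regimes of Yuan et al. (2020, Table 2), with any number of rows:

- $\mathcal K_0$: all $A$ and $B$;
- $\mathcal K_1$: $A$ has full row rank;
- $\mathcal K_2$: $A$ has full row rank and $B$ has full column rank.

### 1.4. Contributions in Classifying the Linear Convergence of ADMM

Call $(f,g)$ *compatible* if at least one of the following holds:

- **(C1)** $f,g\in\mathcal P$;
- **(C2)** $f\in\mathcal S$;
- **(C3)** $n_1=n_2$, and at no point does $F$ have a critical direction with both blocks nonzero.

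**Theorem 4.**

*(a) The pair $(f,g)$ is universally linear over $\mathcal K_0$ if and only if $f,g,f^*,g^*\in\mathcal P$.*

*(b) Let $n_1\ge2$ and let $f$ be non-affine. The pair is universally linear over $\mathcal K_1$ if and only if $f,g,f^*\in\mathcal P$ and, in addition, $f^*\in\mathcal S$ or $g^*\in\mathcal P$.*

*(c) Let $n_1\ge n_2$ and let $f,g,f^*,g^*$ be non-affine. The pair is universally linear over $\mathcal K_2$ if and only if both $(f,g)$ and $(f^*,g^*)$ are compatible.*

*The "if" statements hold without the assumptions that $n_1\ge2$ and that the functions are non-affine.*

**Remark 5.** Every critical direction is steady if $\phi$ is twice epi-differentiable, by the definition of epi-convergence. The same holds if $\phi$ is semialgebraic, since $\mu_e$ then has a limit at $0$. Both properties pass to conjugates (for the first, see Rockafellar and Wets, 1998, Theorem 13.21). If $f$ or $g$ has either property, Lemma 13 shows that (C3) can be replaced by "$n_1=n_2$ and $g\in\mathcal S$". For invertible $A$ and $B$, the criterion then reads

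$$\big[\,f\in\mathcal S\ \text{ or }\ g\in\mathcal S\ \text{ or }\ f,g\in\mathcal P\,\big]\quad\text{and}\quad\big[\,f^*\in\mathcal S\ \text{ or }\ g^*\in\mathcal S\ \text{ or }\ f^*,g^*\in\mathcal P\,\big].$$

Table 1 lists consequences for concrete models. They are proved in Section 5.

| Model | Yuan et al. (2020) | This paper |
|---|---|---|
| $f$ structured, $g$ PLQ | No rank condition; original ADMM, linearized ADMM, or $M\succ0$ | No rank condition; all $G_1,G_2,\gamma$ in Algorithm 1 |
| $f$ structured, $g$ a group or sparse-group norm | $\mathcal K_1$ for linearized ADMM; $\mathcal K_2$ for $M\succ0$ | $\mathcal K_1$ for all $G_1,G_2,\gamma$; false in general over $\mathcal K_0$ |
| $f$ structured, $g$ a ball indicator, $B^T\bar\lambda\ne0$ | As in the previous row | No rank condition; all $G_1,G_2,\gamma$ |
| Both blocks structured plus PLQ | Not covered | No rank condition; $M\succ0$ |

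*Table 1: Conditions for linear convergence.*

### 1.5. Insights

Quadratic growth and polyhedral contact sets are a known route to *primal* error bounds (Zhou and So, 2017; Drusvyatskiy and Lewis, 2018). Growth of both a function and its conjugate is used by Nghia and Pham (2026) to study isolated calmness.

For the KKT system, Ding et al. (2026) show that one needs growth of the primal and dual augmented Lagrangians *uniformly* over nearby solutions. They obtain this uniformity at relative interior points. Our first observation is that a reflection inside a polyhedral solution set provides it at boundary points too.

Our second observation is that membership in $\mathcal P$ can be tested one direction at a time. Each rank regime supplies enough subspaces to carry out the required tests.

### 1.6. Outline and Notations

Section 2 reduces convergence to subregularity. Sections 3 and 4 prove the two directions of Theorem 4, and Section 5 treats applications.

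The letter $\kappa$ denotes constants that may change from line to line, and $N_C$ is the normal cone. A linear term only translates $\operatorname{gph}\partial F$, so we take $c=0$ from now on, except in Section 4.1. *Hoffman's bound* (Hoffman, 1952) states that the distance to the solution set of a consistent linear system is at most $\kappa$ times the violation, with $\kappa$ depending only on the coefficient matrix.

## 2. Linear Convergence of PADMM-FG and Metric Subregularity

The arguments of this section are essentially known. The descent estimate follows Fazel et al. (2013), its combination with an error bound follows Han et al. (2018), and the converse follows a principle of Luke et al. (2020). We give proofs because we need singular $M$ as well.

Fix $\theta$ with $(1-\gamma)^2<\theta<2-\gamma$, which is possible since $\gamma^2<\gamma+1$. For $k\ge1$ and $\omega^*\in\Omega^*$, put $r^k=Kz^k-b$ and

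$$\begin{aligned}
R_k^2&=\|r^k\|^2+\|x^k-x^{k-1}\|_{G_1}^2+\|y^k-y^{k-1}\|^2_{M_2},\\
H_k(\omega^*)&=\|x^k-x^*\|_{G_1}^2+\|y^k-y^*\|_{M_2}^2+(\gamma\beta)^{-1}\|\lambda^k-\lambda^*\|^2,\\
\Phi_k(\omega^*)&=H_k(\omega^*)+\theta\beta\|r^k\|^2+\|y^k-y^{k-1}\|_{G_2}^2 .
\end{aligned}$$

**Lemma 6.** *There are $\alpha,\kappa>0$, independent of the run and of $\omega^*$, such that for $k\ge1$*

$$\Phi_{k+1}(\omega^*)\le\Phi_k(\omega^*)-\alpha R_{k+1}^2,\qquad \operatorname{Res}(\omega^k)\le\kappa R_k,$$

$$\|\omega^k-\omega^*\|_M^2\le\kappa\Phi_k(\omega^*),\qquad\|\omega^{k+1}-\omega^k\|_M\le\kappa(R_k+R_{k+1}).$$

**Proof** See Appendix A. ∎

We say that a run is *R-linear* if $M\omega^k$ converges R-linearly to $M\bar\omega$ for some $\bar\omega\in\Omega^*$, and $\operatorname{Res}(\omega^k)$, $\|r^k\|$ and $|F(z^k)-F(\bar z)|$ tend to zero R-linearly. In particular, $Ax^k$, $By^k$ and $\lambda^k$ then converge R-linearly.

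**Theorem 7.**

*(i) A bounded run is R-linear if $T_{KKT}$ is metrically subregular at each of its cluster points.*

*(ii) Let $M\succ0$. PADMM-FG converges uniformly linearly if and only if $T_{KKT}$ is metrically subregular at every point of $\Omega^*$.*

**Proof** (i) Lemma 6 gives $R_k\to0$. Since $T_{KKT}$ has closed graph, all cluster points lie in $\Omega^*$. There is $\kappa$ with

$$\operatorname{dist}(\omega^k,\Omega^*)\le\kappa\operatorname{Res}(\omega^k)\qquad(k\ge1),\tag{4}$$

because otherwise a convergent subsequence would contradict subregularity at its limit.

Let $\Phi_k=\inf_{\omega^*\in\Omega^*}\Phi_k(\omega^*)$. By (4) and Lemma 6,

$$\Phi_{k+1}\le\kappa R_{k+1}^2\le\frac\kappa\alpha(\Phi_k-\Phi_{k+1}).\tag{5}$$

Thus $\Phi_k$, $R_k$ and $\|\omega^{k+1}-\omega^k\|_M$ decay geometrically. The limit of $M\omega^k$ is $M\bar\omega$ for any cluster point $\bar\omega$. Finally, choose $(p^k,r^k)\in T_{KKT}(\omega^k)$ of norm at most $\kappa R_k$. Convexity gives

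$$\langle\bar\lambda,r^k\rangle\le F(z^k)-F(\bar z)\le\langle p^k,z^k-\bar z\rangle+\langle\lambda^k,r^k\rangle,$$

and both bounds are $O(R_k)$.

(ii) The primal steps can be written as

$$\begin{aligned}
x^+&=(\partial f+M_1)^{-1}\big(M_1x+A^T\lambda-\beta A^T(Ax+By-b)\big),\\
y^+&=(\partial g+M_2)^{-1}\big(M_2y+B^T\lambda-\beta B^T(Ax^++By-b)\big).
\end{aligned}$$

The two inverses are Lipschitz by strong monotonicity, so $\omega\mapsto\omega^+$ is Lipschitz. If $(p_1,p_2,r)\in T_{KKT}(\omega)$, then $x=(\partial f+M_1)^{-1}(M_1x+A^T\lambda+p_1)$, and similarly for $y$. Comparing these formulas and using the multiplier update, we get

$$\|\omega^+-\omega\|\le\kappa\operatorname{Res}(\omega).\tag{6}$$

Assume subregularity on $\Omega^*$. The iteration is Lipschitz and fixes $\Omega^*$, so $\Phi_1(\omega^*)\le\kappa\|\omega^0-\omega^*\|^2$. By Lemma 6, all runs from a bounded set stay in one compact set. The subsequence argument for (4) gives a single constant on that set. Now (5) and $\operatorname{dist}^2(\omega^k,\Omega^*)\le\kappa\Phi_k$ give uniform linear convergence.

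Conversely, let $U$ be a ball around a KKT point, and fix $k$ with $\kappa\rho^k\le\frac12$ in Definition 3. For $\omega^0\in U$ we get $\operatorname{dist}(\omega^0,\Omega^*)\le2\|\omega^k-\omega^0\|$. By (6) and Lipschitz continuity, the right side is at most a constant times $\operatorname{Res}(\omega^0)$. ∎

## 3. Verification of Metric Subregularity of $T_{KKT}$

### 3.1. Roadmap of Analysis

We split subregularity into a primal and a dual estimate of the same form, and verify the two separately. Fix $\bar\omega=(\bar z,\bar\lambda)\in\Omega^*$ and let $\bar w=K^T\bar\lambda$. KKT points are the saddle points of the Lagrangian, so $\Omega^*=Z^*\times\Lambda^*$ with

$$Z^*=\partial F^*(\bar w)\cap(\bar z+\ker K),\qquad \Lambda^*=\{\lambda:K^T\lambda\in\partial F(\bar z)\}.$$

Put $W^*=K^T\Lambda^*=\partial F(\bar z)\cap\operatorname{range}K^T$.

**Definition 8.** A subspace $V$ is *regular* for $\phi$ at $(\bar z,\bar w)$ if, for some $\kappa$ and all $z$ near $\bar z$,

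$$\operatorname{dist}\big(z,C\cap(\bar z+V)\big)\le\kappa\Big(\Delta_\phi(z,\bar w)^{1/2}+\operatorname{dist}(z-\bar z,V)\Big).\tag{7}$$

**Lemma 9.** *Suppose that $\phi$ has polyhedral growth at $(\bar z,\bar w)$, or that $V$ contains no nonzero critical direction there. Then $V$ is regular, and $C\cap(\bar z+V)$ is polyhedral near $\bar z$.*

**Proof** In the first case, let $Q$ be a polyhedron that agrees with $C$ near $\bar z$. For $z$ near $\bar z$, the distances to $C$ and to $C\cap(\bar z+V)$ do not change when $C$ is replaced by $Q$. Hoffman's bound and (3) give (7).

In the second case $C\cap(\bar z+V)=\{\bar z\}$, since flat directions are critical. If (7) failed, there would be $z^j\to\bar z$ for which the bracket in (7) is $o(\|z^j-\bar z\|)$. A cluster point of $(z^j-\bar z)/\|z^j-\bar z\|$ would be a unit critical direction in $V$. ∎

### 3.2. Characterization by Regular Subspaces

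In this subsection $\Delta=\Delta_F$.

**Proposition 10.** *If $T_{KKT}$ is metrically subregular at $\bar\omega$, then $\ker K$ is regular for $F$ at $(\bar z,\bar w)$, and $\operatorname{range}K^T$ is regular for $F^*$ at $(\bar w,\bar z)$.*

**Proof** We use the approximation of Brøndsted and Rockafellar (1965): if $\Delta(z,w)=\delta^2$, there is $(z',w')\in\operatorname{gph}\partial F$ with $\|z'-z\|=\|w'-w\|\le\delta$. Indeed, for $z'=\operatorname{prox}_F(z+w)$ and $w'=z+w-z'$, the subgradient inequality gives $\Delta(z,w)\ge\Delta(z',w)+\|z-z'\|^2$.

Let $z$ be near $\bar z$ and put $\delta=\Delta(z,\bar w)^{1/2}$. We may assume $\delta\le\|z-\bar z\|$, since (7) is otherwise trivial. Approximate $(z,\bar w)$ by $(z',w')$. Then $(z',\bar\lambda)$ is near $\bar\omega$, and

$$\operatorname{dist}(z,Z^*)\le\delta+\kappa\operatorname{Res}(z',\bar\lambda)\le\delta+\kappa\big(\delta+\|K\|\delta+\|K\|\operatorname{dist}(z-\bar z,\ker K)\big).$$

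Next let $w$ be near $\bar w$, and assume likewise that $\delta=\Delta(\bar z,w)^{1/2}\le\|w-\bar w\|$. Approximate $(\bar z,w)$ by $(z',w')$, and put $\lambda=\bar\lambda+(K^T)^\dagger(w-\bar w)$. Then $(z',\lambda)$ is near $\bar\omega$, and $\eta=\|w-K^T\lambda\|$ equals $\operatorname{dist}(w-\bar w,\operatorname{range}K^T)$. Therefore

$$\operatorname{dist}(w,W^*)\le\eta+\kappa\operatorname{Res}(z',\lambda)\le\eta+\kappa(\delta+\eta+\|K\|\delta).\qquad∎$$

**Proposition 11.** *The converse of Proposition 10 holds if $Z^*$ is polyhedral near $\bar z$ and $W^*$ is polyhedral near $\bar w$.*

**Proof** Let $\omega=(z,\lambda)$ be near $\bar\omega$, and put $\varepsilon=\operatorname{Res}(\omega)$ and $d=\operatorname{dist}(\omega,\Omega^*)$. We may assume $\varepsilon\le\|\omega-\bar\omega\|$. Choose $w\in\partial F(z)$ such that $p=w-K^T\lambda$ and $r=Kz-b$ satisfy $\|(p,r)\|=\varepsilon$. Then $w$ is near $\bar w$.

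We have $\operatorname{dist}(z-\bar z,\ker K)\le\kappa\|r\|$. Since $\Lambda^*+\ker K^T=\Lambda^*$, we also have $\operatorname{dist}(\lambda,\Lambda^*)\le\kappa\operatorname{dist}(K^T\lambda,W^*)$. The two regularity assumptions therefore give

$$d^2\le\kappa\big(\Delta(z,\bar w)+\Delta(\bar z,w)+\varepsilon^2\big).\tag{8}$$

Let $(z^*,\lambda^*)$ be the projection of $\omega$ onto $\Omega^*$, which is near $\bar\omega$, and put $w^*=K^T\lambda^*$. Near any of its points, a polyhedron agrees with a cone having that point as apex. Hence

$$2z^*-\bar z\in Z^*,\qquad 2w^*-\bar w\in W^*.$$

The function $F^*$ is affine on $\partial F(\bar z)\supseteq W^*$. Consequently

$$2\Delta(z,w^*)=\Delta(z,\bar w)+\Delta(z,2w^*-\bar w)\ge\Delta(z,\bar w).$$

Likewise $F$ is affine on $Z^*$, so $2\Delta(z^*,w)\ge\Delta(\bar z,w)$. Since $\Delta(z,w)=\Delta(z^*,w^*)=0$,

$$\Delta(z,w^*)+\Delta(z^*,w)=\langle z-z^*,w-w^*\rangle=\langle z-z^*,p\rangle+\langle r,\lambda-\lambda^*\rangle\le\varepsilon d .$$

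Thus (8) becomes $d^2\le\kappa(2\varepsilon d+\varepsilon^2)$, and $d\le(\kappa+\sqrt{\kappa^2+\kappa})\,\varepsilon$. ∎

### 3.3. Sufficiency in Theorem 4

Lemma 9 and Proposition 11 give a criterion at a single KKT point.

**Theorem 12.** *The mapping $T_{KKT}$ is metrically subregular at $\bar\omega$ if both of the following hold.*

- **(P)** *At $(\bar z,\bar w)$, the function $F$ has polyhedral growth or has no nonzero critical direction in $\ker K$.*
- **(D)** *At $(\bar w,\bar z)$, the function $F^*$ has polyhedral growth or has no nonzero critical direction in $\operatorname{range}K^T$.*

**Proof of the "if" statements of Theorem 4.** By Theorem 7(ii), it suffices to check (P) and (D) at every KKT point. By (3), members of $\mathcal S$ have no nonzero critical direction.

- If $f,g\in\mathcal P$, then $F\in\mathcal P$ and (P) holds. Likewise $f^*,g^*\in\mathcal P$ gives (D).
- Let $f\in\mathcal S$ and let $B$ have full column rank. A critical $(e_1,e_2)\in\ker K$ has $e_1=0$ and $Be_2=0$, so (P) holds.
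- Let $f^*\in\mathcal S$ and let $A$ have full row rank. A critical $(A^T\lambda,B^T\lambda)$ has $A^T\lambda=0$, so $\lambda=0$ and (D) holds.
- If $n_1=n_2$ and $K\in\mathcal K_2$, then $A$ and $B$ are invertible. Every nonzero vector in $\ker K$ or $\operatorname{range}K^T$ has two nonzero blocks. So (C3) for $(f,g)$ gives (P), and (C3) for $(f^*,g^*)$ gives (D).

These cases cover (a), (b) and (c). ∎

## 4. Necessity of the Conditions

### 4.1. Roadmap of Analysis

Let $(f,g)$ be universally linear over $\mathcal K$. Given $K\in\mathcal K$ and any $(\bar z,\bar w)\in\operatorname{gph}\partial F$, choose $b=K\bar z$ and $c=\bar w$. Then $(\bar z,0)$ is a KKT point. Theorem 7(ii) and Proposition 10, applied to $F-\langle c,\cdot\rangle$, give the following property.

**(R)** *For every $K\in\mathcal K$, the subspace $\ker K$ is regular for $F$, and $\operatorname{range}K^T$ is regular for $F^*$, at every point.*

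We use (R) to show that critical directions are flat. The next lemma explains why this suffices.

**Lemma 13.** *A function belongs to $\mathcal P$ if and only if every critical direction, at every point, is flat. It belongs to $\mathcal S$ if and only if it has no nonzero critical direction.*

**Proof** See Appendix B. ∎

### 4.2. Testing a Direction with a Subspace

For a tangent direction $e$ at $\bar z$, put $N(e)=N_C(\bar z)\cap e^\perp$. We use two elementary facts.

First, if $e$ is tangent but not flat, then $e\notin\operatorname{ri}T_C(\bar z)$, so $N(e)\neq\{0\}$. Second, for $F$ we have $N(e_1,e_2)=N(e_1)\times N(e_2)$, because in each block a normal and a tangent have nonpositive inner product.

The next proof combines the normal cone formula implied by linear regularity (Bauschke et al., 1999) with a step of facial reduction (Borwein and Wolkowicz, 1981).

**Lemma 14.** *Let $V$ be regular for $\phi$ at $(\bar z,\bar w)$, and let $e\in V$ be critical. Then $e$ is tangent. If also $V^\perp\cap\operatorname{ri}N(e)\neq\emptyset$, then $e$ is flat. In particular, $e$ is flat when $V=\mathbb Re$.*

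**Proof** Assume $\bar z=0$ and put $E=C\cap V$. Take $t_j$ and $e^j$ as after Definition 2. By (7), $\operatorname{dist}(t_je^j,E)=o(t_j)$. Hence $e\in T_E(0)\subseteq T_C(0)$.

Let $u^0\in V^\perp\cap\operatorname{ri}N(e)$, and suppose that $e$ is not flat. Then $e\notin\operatorname{ri}T_E(0)$. A proper supporting hyperplane at $e$ gives $u'\in N_E(0)$ and $z^0\in E$ with

$$\langle u',e\rangle=0,\qquad\langle u',z^0\rangle<0 .$$

For $z\in C$ near $0$, (7) yields

$$\langle u',z\rangle\le\|u'\|\operatorname{dist}(z,E)\le\kappa\operatorname{dist}(z,V).$$

Thus $0$ minimizes the finite convex function $\kappa\operatorname{dist}(\cdot,V)-\langle u',\cdot\rangle$ over $C$. It follows that $u'=u+v$ with $u\in N_C(0)$ and $v\in V^\perp$. Since $e,z^0\in V$, we have $u\in N(e)$ and $\langle u,z^0\rangle<0$.

For small $\epsilon>0$, the vector $u^0-\epsilon u$ lies in $N(e)$. Hence

$$0\ge\langle u^0-\epsilon u,z^0\rangle=-\epsilon\langle u,z^0\rangle>0,$$

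a contradiction. The last assertion holds because $N(e)\subseteq e^\perp$. ∎

### 4.3. Necessity in Theorem 4

We use (R) and Lemmas 13 and 14 throughout. A contact set of a non-affine function is not the whole space. It therefore has a boundary point, where its normal cone is nonzero.

**Proof of (a).** Every line through the origin is the kernel of some $K$ and the range of some $K^T$. Hence all critical directions of $F$ and $F^*$ are flat. Applying this to directions with one zero block gives $f,g,f^*,g^*\in\mathcal P$. ∎

**Proof of (b).** Each test matrix below belongs to $\mathcal K_1$.

*Step 1: $f\in\mathcal P$.* Let $e_1\neq0$ be critical for $f$. Take $\bar y$ in the relative interior of a contact set of $g$, so that the normal cone at $\bar y$ is a subspace. Let $B=0$, and let $A$ have $n_1-1$ rows and kernel $\mathbb Re_1$. Then $(e_1,0)\in\ker K$ is critical, hence tangent. The subspace $(\ker K)^\perp=e_1^\perp\times\{0\}$ meets $\operatorname{ri}N(e_1,0)$, so $e_1$ is flat.

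*Step 2: $g\in\mathcal P$.* Let $e_2$ be critical for $g$. Take a boundary point $\bar x$ of a contact set of $f$, and take $u_1\ne0$ in the relative interior of the normal cone there. The kernel of $[u_1^T\ \ 0]$ contains $(0,e_2)$, so $e_2$ is tangent. Choose $u_2\in\operatorname{ri}N(e_2)$. The kernel of $[u_1^T\ \ u_2^T]$ then shows that $e_2$ is flat.

*Step 3: $f^*\in\mathcal P$.* If $e_1\ne0$ is critical for $f^*$, take $K=[e_1^T\ \ 0]$. Then $\operatorname{range}K^T=\mathbb R(e_1,0)$, so $e_1$ is flat.

*Step 4: the alternative.* If $f^*\notin\mathcal S$, Step 3 shows that $f^*$ has a flat direction $e_1\ne0$. For any critical direction $e_2$ of $g^*$, the pair $(e_1,e_2)$ is critical for $F^*$. Taking $K=[e_1^T\ \ e_2^T]$ shows that $e_2$ is flat. Thus $g^*\in\mathcal P$. ∎

**Proof of (c).** Let $J:\mathbb R^{n_1}\to\mathbb R^{n_2}$ be a linear surjection. Its graph is the kernel of $[J\ \ {-I}]$ and the range of $[I\ \ J^T]^T$, and both $[J\ \ {-I}]$ and $[I\ \ J^T]$ belong to $\mathcal K_2$. So $\operatorname{gph}J$ is regular everywhere for both $F$ and $F^*$. We deduce from this alone that $(f,g)$ is compatible. The same argument then applies to $(f^*,g^*)$.

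*Claim. Let $(e_1,e_2)$ be critical for $F$ with $e_1\ne0$, and suppose that $e_2\neq0$ or $n_1>n_2$. Then $e_1$ and $e_2$ are tangent. If $N(e_1)\ne\{0\}$ and $N(e_2)\ne\{0\}$, both are flat.*

The hypotheses provide a surjection $J$ with $Je_1=e_2$, which gives tangency. For flatness, choose nonzero $u_i\in\operatorname{ri}N(e_i)$ for $i=1,2$. The same hypotheses provide a surjection $J:u_1^\perp\to u_2^\perp$ with $Je_1=e_2$. Extend it by

$$Ju_1=-\frac{\|u_1\|^2}{\|u_2\|^2}\,u_2 .$$

The extension is onto $\mathbb R^{n_2}$ and satisfies $J^Tu_2=-u_1$. Hence $(u_1,u_2)\in(\operatorname{gph}J)^\perp\cap\operatorname{ri}N(e_1,e_2)$, and Lemma 14 proves the claim.

*Step 1: if $f$ has a contact set with more than one point, then $g\in\mathcal P$.* At a boundary point of that set, the tangent cone $T$ is neither $\{0\}$ nor $\mathbb R^{n_1}$. Choose $e_1\in T\setminus\{0\}$. If $n_1\ge2$, choose it on the boundary of $T$, which is possible because $\mathbb R^{n_1}\setminus\{0\}$ is connected. In that case $N(e_1)\ne\{0\}$.

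Let $e_2\ne0$ be critical for $g$. Since $e_1$ is steady, $(e_1,e_2)$ is critical, so $e_2$ is tangent by the claim. Suppose $e_2$ is not flat. Then $N(e_2)\ne\{0\}$, which forces $n_1\ge n_2\ge2$. The claim now makes $e_2$ flat, a contradiction.

*Step 2: the case $n_1>n_2$.* Let $e_1\ne0$ be critical for $f$. Pair it with $e_2=0$ at a boundary point of a contact set of $g$, where $N(0)\ne\{0\}$. By the claim, $e_1$ is tangent. If it were not flat, we would have $N(e_1)\ne\{0\}$, and the claim would give a contradiction. Hence $f\in\mathcal P$. Either $f\in\mathcal S$, which is (C2), or Step 1 gives (C1).

*Step 3: the case $n_1=n_2$.* If (C3) fails, the claim shows that both $f$ and $g$ have a nonzero tangent direction. So each has a contact set with more than one point. Step 1 gives $g\in\mathcal P$. The maps $J$ are now invertible, so $f$ and $g$ may be exchanged, and Step 1 also gives $f\in\mathcal P$. Thus (C1) holds. ∎

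This completes the proof of Theorem 4.

## 5. Applications to Structured Models

### 5.1. Linear Convergence under Structured Assumptions

Following Yuan et al. (2020, Assumption 1.2), call $s(x)=h(Lx)+\langle q,x\rangle$ *structured* if

- $h$ is proper, closed, convex and essentially smooth;
- on $\operatorname{int}\operatorname{dom}h$, the function $h$ is locally strongly convex and $\nabla h$ is locally Lipschitz;
- $\operatorname{range}L$ meets $\operatorname{int}\operatorname{dom}h$.

Then $\partial s(x)=\{L^T\nabla h(Lx)+q\}$ if $Lx\in\operatorname{int}\operatorname{dom}h$, and $\partial s(x)=\emptyset$ otherwise.

**Proposition 15.**

*(i) If $\psi$ is convex PLQ, then $\psi,\psi^*\in\mathcal P$.*

*(ii) If $s$ is structured, then $s\in\mathcal P$ and $s^*\in\mathcal S$.*

*(iii) If $s,\psi$ are as above and $L(\operatorname{dom}\psi)$ meets $\operatorname{int}\operatorname{dom}h$, then $s+\psi$ and $(s+\psi)^*$ belong to $\mathcal P$.*

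*(iv) The $\ell_{1,q}$ regularizers with $1\le q\le2$ and the sparse-group LASSO regularizer belong to $\mathcal P$.*

*(v) Let $g$ be the indicator of the closed unit ball, and let $0\ne\bar w\in\partial g(\bar y)$. Then $g$ and $g^*$ have polyhedral growth at $(\bar y,\bar w)$ and $(\bar w,\bar y)$, respectively.*

**Proof** (i) The conjugate $\psi^*$ is PLQ. Both subdifferentials have polyhedral values, and their graphs are finite unions of polyhedra (Rockafellar and Wets, 1998, 10.21, 11.14 and 12.30). Such mappings are locally upper Lipschitz, hence calm (Robinson, 1981, Proposition 1).

(ii) The function $\Delta_s(\cdot,\nabla s(\bar x))$ vanishes on $\bar x+\ker L$ and is at least $\alpha\|L(x-\bar x)\|^2$ near $\bar x$. So $s\in\mathcal P$. The mapping $\partial s$ is single-valued and locally Lipschitz on its open domain, so $s^*\in\mathcal S$.

(iii) The sum rule gives $\partial(s+\psi)=\partial s+\partial\psi$. This mapping is locally upper Lipschitz on its domain and has polyhedral values, so $(s+\psi)^*\in\mathcal P$. For $v\in\partial\psi(\bar x)$,

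$$\Delta_{s+\psi}(\cdot,\nabla s(\bar x)+v)=\Delta_s(\cdot,\nabla s(\bar x))+\Delta_\psi(\cdot,v).$$

The contact set is thus an intersection of two polyhedra, and Hoffman's bound gives (3).

(iv) By Yuan et al. (2020, Lemmas 48 and 49), these subdifferentials are metrically subregular everywhere and have polyhedral inverse images.

(v) Here $\bar y=\bar w/\|\bar w\|$, and the two contact sets are $\{\bar y\}$ and $\mathbb R_+\bar y$. For $w\neq0$,

$$\Delta_g(y,\bar w)\ge\tfrac12\|\bar w\|\,\|y-\bar y\|^2,\qquad \Delta_g(\bar y,w)=\frac{\big\|w-\|w\|\bar y\big\|^2}{2\|w\|}.\qquad∎$$

When $M$ is singular, a run may be unbounded. For the models of interest this causes no difficulty.

**Lemma 16.** *Suppose that each of $f,g$ is PLQ, is structured, is a seminorm, or has bounded domain. For every run there is a bounded run with the same $M\omega^k$, $R_k$ and $F(z^k)$.*

**Proof** See Appendix C. ∎

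**Corollary 17.** *Every run of Algorithm 1 is R-linear in each of the following cases.*

1. *Each of $f,g$ is structured or PLQ.*
2. *$f$ is structured, $g$ is as in Proposition 15(iv), and $A$ has full row rank.*
3. *$f$ is structured, $g$ is the indicator of the unit ball, and $\lambda^k\to\bar\lambda$ with $B^T\bar\lambda\ne0$.*
4. *$M\succ0$, and each of $f,g$ is a sum as in Proposition 15(iii) or the conjugate of such a sum.*

**Proof** In cases 1–3, pass to the bounded run of Lemma 16. In case 4, the run is bounded by Lemma 6. Proposition 15 and Section 3.3 give (P) and (D) at every cluster point, so Theorems 12 and 7(i) apply. The proof of Theorem 7(i) shows that $R_k$ decays geometrically, so the conclusion transfers to the original run. ∎

Cases 1–3 include every model in Theorem 30, Corollary 56 and Theorem 62 of Yuan et al. (2020). Case 4 covers Example 1.

### 5.2. Sublinear Runs outside the Classification

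The necessity in Theorem 4 concerns uniform convergence. If $f$ may range over the structured functions, a single run already shows the failure.

**Theorem 18.** *Suppose that $g$ or $g^*$ has a steady direction that is not flat. Then there are a structured quadratic $f$, data $A,B,b$, and a bounded run of the original ADMM with $\beta=1$, such that $\operatorname{dist}(\lambda^k,\Lambda^*)$ does not tend to zero R-linearly. If the direction belongs to $g$, one can take $A=I$ and $B=-I$.*

**Proof** Let $(\bar y,\bar w)\in\operatorname{gph}\partial g$ be the point in question, and let $e$ be the direction, scaled to unit length. Put $\Pi=ee^T$, $L=I-\Pi$ and $g_0(y)=\Delta_g(\bar y+y,\bar w)$. Then $g_0^*(w)=\Delta_g(\bar y,\bar w+w)$. Let $\psi=g_0$ if the direction belongs to $g$, and $\psi=g_0^*$ otherwise. Define

$$\chi(\tau)=\langle e,\operatorname{prox}_\psi(\tau e)\rangle .$$

The proximal mapping is nonexpansive and fixes $0$, so $\chi(\tau)\le\tau$ for $\tau>0$. Equality would make $\tau e$ a minimizer of $\psi$, which is excluded because $e$ is not flat. Steadiness gives

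$$\tfrac12\|\operatorname{prox}_\psi(\tau e)-\tau e\|^2\le\tau^2\mu_e(\tau)=o(\tau^2).$$

For small $\tau_0>0$, the sequence $\tau_{k+1}=\chi(\tau_k)$ therefore satisfies

$$\tau_k\downarrow0,\qquad\tau_{k+1}/\tau_k\to1.\tag{9}$$

*The case $\psi=g_0$.* Take $A=I$, $B=-I$, $b=0$ and $f(x)=\frac12\|L(x-\bar y)\|^2-\langle\bar w,x\rangle$. Translating the KKT point $(\bar y,\bar y,-\bar w)$ to the origin reduces the iteration to that for $f=\frac12\|L\cdot\|^2$ and $g=g_0$. Then $\Lambda^*=\{0\}$.

Suppose $y^k=\operatorname{prox}_\psi(s^k)$ and $\lambda^k=y^k-s^k$. Then $x^{k+1}=(\Pi+\frac12L)(2y^k-s^k)$, and the same relations hold at step $k+1$ with

$$s^{k+1}=x^{k+1}-\lambda^k=\Pi\operatorname{prox}_\psi(s^k)+\tfrac12Ls^k .$$

Starting from $s^0=\tau_0e$ gives $s^k=\tau_ke$ and $\|\lambda^k\|\ge\tau_k-\tau_{k+1}$. If $\lambda^k$ tended to zero R-linearly, summation would show that $\tau_k$ does too. This contradicts (9).

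*The case $\psi=g_0^*$.* Take $A=L$, $B=I$, $b=\bar y$ and $f(x)=\frac12\|x\|^2+\langle L\bar w,x\rangle$. Translate the KKT point $(0,\bar y,\bar w)$ to the origin. Then $\Lambda^*=\mathbb Re\cap\partial g_0(0)\subseteq-\mathbb R_+e$.

Suppose $\lambda^k=\operatorname{prox}_\psi(s^k)$ and $y^k=s^k-\lambda^k$. Then $x^{k+1}=\frac12L(2\lambda^k-s^k)$. By Moreau's identity, the same relations hold at step $k+1$ with

$$s^{k+1}=\lambda^k-Lx^{k+1}=\Pi\operatorname{prox}_\psi(s^k)+\tfrac12Ls^k .$$

Again $s^0=\tau_0e$ gives $s^k=\tau_ke$. Now $\operatorname{dist}(\lambda^k,\Lambda^*)\ge\langle e,\lambda^k\rangle=\tau_{k+1}$, and (9) finishes the proof. ∎

**Remark 19.** Let $g$ be semialgebraic or twice epi-differentiable. By Lemma 13 and Theorems 7, 12 and 18, all bounded runs are R-linear for all structured $f$ and all data exactly when $g,g^*\in\mathcal P$. If $A$ is required to have full row rank, the exact condition is $g\in\mathcal P$.

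Theorem 18 also settles Example 2 and the related restrictions.

- The ball has tangent directions that are not flat in dimension at least two, and its indicator is the conjugate of the Euclidean norm. So the rank condition on $A$ in case 2 of Corollary 17 cannot be deleted. Nor can $B^T\bar\lambda\neq0$ be deleted in case 3.
- For $2<q<\infty$, take $g=\|\cdot\|_q$ on $\mathbb R^2$, $\bar y=\bar w=(1,0)$ and $e=(0,1)$. Then $\Delta_g(\bar y+te,\bar w)=(1+t^q)^{1/q}-1$ is positive and $o(t^2)$. So there is a sublinear run even with $A=I$ and $B=-I$.
- The same holds for the nuclear norm on $2\times2$ matrices, whose contact set for $\bar w=I$ is the positive semidefinite cone.

For the last two regularizers, failure of the primal error bound was shown by Zhou et al. (2015) and Zhou and So (2017).

## 6. Conclusions

We have characterized the pairs of convex functions for which PADMM-FG converges uniformly linearly for all data, in three rank regimes. The criteria involve only the functions and their conjugates. They remove the column rank condition for group norms and both rank conditions for the ball, and they admit models in which neither block is smooth or PLQ.

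Our rate constants depend on the data and are not explicit. A pair outside the classification may still converge linearly for particular data. Such instances can be treated by Theorem 12, or by data-dependent hypotheses such as strict complementarity or Assumption 1.4 of Yuan et al. (2020).

## Appendix A. Proof of Lemma 6

Write $\delta x=x^{k+1}-x^k$, $\delta y=y^{k+1}-y^k$ and $\tilde\lambda^{k+1}=\lambda^k-\beta r^{k+1}$. The optimality conditions of (2) are

$$\begin{aligned}
w_1^{k+1}&:=A^T\tilde\lambda^{k+1}+\beta A^TB\,\delta y-G_1\delta x\in\partial f(x^{k+1}),\\
w_2^{k+1}&:=B^T\tilde\lambda^{k+1}-G_2\delta y\in\partial g(y^{k+1}).
\end{aligned}\tag{10}$$

Since $\tilde\lambda^{k+1}-\lambda^{k+1}=(\gamma-1)\beta r^{k+1}$, the residual bound follows. The last two estimates of the lemma follow from the multiplier update and the identities

$$A(x^k-x^*)=r^k-B(y^k-y^*),\qquad A\,\delta x=r^{k+1}-r^k-B\,\delta y .$$

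For the descent estimate, monotonicity between (10) and the KKT conditions gives

$$0\le\langle\tilde\lambda^{k+1}-\lambda^*,r^{k+1}\rangle+\beta\langle B\delta y,r^{k+1}\rangle-\langle G_1\delta x,x^{k+1}-x^*\rangle-\langle M_2\delta y,y^{k+1}-y^*\rangle .$$

Doubling and expanding the squares, we obtain

$$H_{k+1}\le H_k-(2-\gamma)\beta\|r^{k+1}\|^2-\|\delta x\|_{G_1}^2-\|\delta y\|_{M_2}^2+2\beta\langle B\delta y,r^{k+1}\rangle .$$

For $k\ge1$ we have $\langle w_2^{k+1}-w_2^k,\delta y\rangle\ge0$ and $\tilde\lambda^{k+1}-\tilde\lambda^k=\beta\big((1-\gamma)r^k-r^{k+1}\big)$. Hence

$$2\beta\langle B\delta y,r^{k+1}\rangle\le2(1-\gamma)\beta\langle B\delta y,r^k\rangle+\|y^k-y^{k-1}\|_{G_2}^2-\|\delta y\|_{G_2}^2 .$$

The first term on the right is at most $\theta\beta\|r^k\|^2+\theta^{-1}(1-\gamma)^2\|\delta y\|_{M_2}^2$. Combining these inequalities,

$$\Phi_{k+1}(\omega^*)\le\Phi_k(\omega^*)-(2-\gamma-\theta)\beta\|r^{k+1}\|^2-\|\delta x\|_{G_1}^2-\Big(1-\frac{(1-\gamma)^2}\theta\Big)\|\delta y\|_{M_2}^2 .$$

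All three coefficients are positive by the choice of $\theta$. ∎

## Appendix B. Proof of Lemma 13

Under polyhedral growth, (3) makes every critical direction tangent, and tangent directions of a polyhedron are flat. Conversely, suppose that all critical directions are flat, and let $C=\partial\phi^*(\bar w)$ be a contact set. Tangent directions are critical, so $\mathbb R_+(C-z)$ is closed for every $z\in C$.

*Step 1: a closed convex set $C\subseteq\mathbb R^n$ with this property is polyhedral near each of its points.* This goes back to Klee (1959). We give a proof by induction on $n$, the case $n\le1$ being clear.

If $D$ is convex, $p\in D$ and $\mathbb R_+(D-p)$ is polyhedral, then $D$ is polyhedral near $p$. Indeed, this cone meets the unit cube in a polytope, and a small multiple of each vertex lies in $D-p$. It therefore suffices to assume $0\in C$ and show that $T=\mathbb R_+C$ is polyhedral.

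For $e\in T$, choose $t>0$ with $2te\in C$. Then $T+\mathbb Re=\mathbb R_+(C-te)$, which is closed. Fix $e\in T\setminus\{0\}$ and put $T'=T+\mathbb Re$. At a point $u+\sigma e$ of $T'$, with $u\in T$, we have

$$\mathbb R_+(T'-u-\sigma e)=T+\mathbb Re+\mathbb Ru=T+\mathbb R(e+u),$$

which is again closed. The induction hypothesis applies to the cone $T'\cap e^\perp$, so $T'$ is polyhedral. Since $T'=\mathbb R_+(T-e)$, the cone $T$ is polyhedral near $e$.

The nonzero extreme points of $T\cap[-1,1]^n$ lie on the boundary of the cube. By the previous paragraph they have no accumulation point. They are thus finite in number, and $T$ is polyhedral.

*Step 2: quadratic growth.* If (3) fails at $\bar z$, there are $z^j\to\bar z$ with $d_j=\operatorname{dist}(z^j,C)>0$ and $\Delta_\phi(z^j,\bar w)=o(d_j^2)$. Let $p^j$ be the projection of $z^j$ onto $C$, and put $e^j=(z^j-p^j)/d_j$.

By Step 1, $C$ meets a small cube centered at $\bar z$ in a polytope. After passing to a subsequence, $e^j\to e$ and all $p^j$ lie in the relative interior of one face $E$ of this polytope. Fix $p\in\operatorname{ri}E$. Since $E$ is bounded, there is $\sigma\in(0,1)$ with $p\in\sigma p^j+(1-\sigma)E$ for all $j$. Convexity gives

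$$\Delta_\phi(p+\sigma d_je^j,\bar w)\le\sigma\Delta_\phi(z^j,\bar w)=o(d_j^2).$$

So $e$ is critical at $(p,\bar w)$.

On the other hand, $e^j\in N_C(p^j)$ and $p^j\in\operatorname{ri}E$ imply $\langle e^j,p-p^j\rangle=0$. Hence $e^j\in N_C(p)$, and $e$ is a unit normal to $C$ at $p$. Such a vector is not flat, a contradiction. Thus $\phi\in\mathcal P$.

The statement about $\mathcal S$ follows, because all contact sets are singletons exactly when there is no nonzero flat direction. ∎

## Appendix C. Proof of Lemma 16

We treat $f$, and the argument for $g$ is the same. The case of a bounded domain is trivial.

By Lemma 6 and (10), $M_1x^k$ and $w_1^k$ are bounded, and $w_1^k\in\operatorname{range}M_1$. It suffices to find a bounded sequence $\hat x^k$, $k\ge1$, with

$$M_1\hat x^k=M_1x^k,\qquad w_1^k\in\partial f(\hat x^k).\tag{11}$$

Indeed, $\hat x^k-x^k$ then lies in $\ker A\cap\ker G_1$. So $\hat x^k$ solves the same subproblem as $x^k$, has the same value of $f$, and leaves all later subproblems unchanged.

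If $f$ is PLQ, then $\operatorname{gph}\partial f$ is a finite union of polyhedra. On a piece containing $(x^k,w_1^k)$, (11) is a consistent linear system in $\hat x^k$. Its right-hand side is bounded, and its matrix comes from a finite list. Hoffman's bound at the origin gives bounded solutions.

In the remaining cases, fix a KKT point and put $\bar w_1=A^T\bar\lambda\in\operatorname{range}M_1$. Then

$$0\le\Delta_f(x^k,\bar w_1)\le\langle w_1^k-\bar w_1,x^k-\bar x\rangle,$$

and the right side is bounded. Since $Ax^k$ is bounded, so is $f(x^k)$.

If $f$ is structured, then $\Delta_f(x^k,\bar w_1)=\Delta_h(Lx^k,\nabla h(L\bar x))$. The closed convex function $\Delta_h(\cdot,\nabla h(L\bar x))$ has a unique minimizer, hence bounded level sets. So $Lx^k$ is bounded.

If $f$ is a seminorm, let $L$ be the orthogonal projector whose kernel is the null space of $f$. Then $Lx^k$ is bounded because $f(x^k)$ is.

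In both cases $\partial f$ is invariant under translation by $\ker L$. The projection $\hat x^k$ of $x^k$ onto $(\ker L\cap\ker M_1)^\perp$ is therefore bounded and satisfies (11). ∎
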